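\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\B{\mathcal{B}}
\def\T{^{\rm T}}
\def\HS{_{\rm HS}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\expit}{expit}

\begin{document}

\begin{center}
{\LARGE U-statistic Indirect Inference Estimator: Exponentially Small Bias and Accurate Inference in Proportional Dimensions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Just Identified iNdirect Inference estimator (JINI) converts a simple initial estimator, which may be inconsistent, into a consistent one. With $p$ parameters, $n$ observations and an inconsistent initial estimator, JINI is known to have bias $O(p^2/n)$ and to be asymptotically normal if $p^4/n\to0$. We introduce U-JINI, which uses the same initial estimating equation but inverts it through U-statistics whose order is proportional to $n$. For independent and identically distributed data with analytic moment functions, U-JINI has bias at most $Ce^{-cn}$ and gives asymptotically exact Wald intervals of length of order $n^{-1/2}$, for all $p\le cn$. When $p=o(n)$, it has the classical asymptotic variance of JINI. No condition is placed on the bias function of the initial estimator. Lower bounds valid for all estimators show that the bias order and both ranges of $p$ are optimal up to constants. The exponential bias bound also holds for fixed designs with fixed $p$. Applications include regression with rounded, censored or misclassified responses.
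\end{abstract}

\section{Introduction}

Many parametric models are easy to simulate and hard to fit. Rounding, censoring, misclassification and latent variables all complicate the likelihood, while an estimator that ignores them is often immediately available. Indirect inference repairs such an initial estimator $\widehat\pi$ by asking which parameter value would have produced it. In the version studied by \citet{Z22}, called JINI, one solves $\widehat\pi=\E_\theta(\widehat\pi)$ for $\theta\in\R^p$.

The accuracy of the resulting Confidence Intervals (CIs) depends on how much bias remains, and that bias grows with $p$. This paper determines the smallest order of bias, and the largest order of $p$, that can be achieved from an initial estimating equation in analytic models.

\subsection{A Motivating Example}\label{sec:ex}

Let $\theta=(\tau,\eta)\in\R\times\R^{p-1}$ with $|\tau|\le1$ and $\|\eta\|\le1$. Suppose that we observe independent vectors
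\begin{equation}\label{eq:gauss}
X_i=(X_{i1},X_{i,-1})\sim\mathcal N\{\pi(\theta),I_p\},\qquad \pi(\theta)=(\tau+\|\eta\|^2,\eta).
\end{equation}
The sample mean is an inconsistent initial estimator whose expectation is exactly $\pi(\theta)$. The root of the JINI equation is $\widehat\tau=\bar X_1-\|\bar X_{-1}\|^2$, with bias $-(p-1)/n$. This bias is negligible relative to $n^{-1/2}$ only if $p^2=o(n)$.

Now replace $\|\bar X_{-1}\|^2$ by the average of $X_{i,-1}\T X_{j,-1}$ over $i\ne j$. The new estimator is unbiased, with variance
\[
\frac{1+4\|\eta\|^2}{n}+\frac{2(p-1)}{n(n-1)} .
\]
It keeps the rate $n^{-1/2}$ when $p$ is proportional to $n$, although the usual sandwich variance, which is the first term, is then too small. We show that the same picture holds in general analytic models. There, the single quadratic correction becomes a series with a number of terms proportional to $n$.

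\subsection{Main Results and Contributions}

\citet{Z22} prove the following for JINI, at the usual parametric rates. With an inconsistent initial estimator, linear contrasts have bias $O(p^2/n)$ and are asymptotically normal if $p^4/n\to0$ (their Theorems 5 and 6). With a consistent one and fixed $p$, the bias is $O(n^{-3/2})$, $O(n^{-5/2})$, $O(n^{-3})$ or zero, according to how close the initial bias function is to being linear (their Theorem 3). We obtain the following for U-JINI, whether or not the initial estimator is consistent.

\begin{enumerate}
\item The Euclidean norm of the bias is at most $Ce^{-cn}$ for all $p\le cn$ (Theorem~\ref{th:bias}).
\item Studentized contrasts are asymptotically normal for all $p\le cn$ (Theorem~\ref{th:wald}). In this range the estimator need not be asymptotically linear, and we construct a consistent estimator of its full variance.
\item If $p=o(n)$, the correction has no first-order cost in variance (Theorem~\ref{th:lin}).
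\item For fixed designs with fixed $p$, the bias is again at most $Ce^{-cn}$, with unchanged asymptotic variance (Theorem~\ref{th:fixed}).
\item No estimator can improve the orders in items 1 to 3, and analyticity cannot be replaced by infinite differentiability in item 1 (Theorem~\ref{th:lower}).
\end{enumerate}

These results concern a modification of JINI, which Section~\ref{sec:ex} shows to be necessary. They also use two conditions absent from the general theory of \citet{Z22}: independence of the observations and analyticity of two moment functions. In return, we assume nothing about the finite sample bias or the limiting distribution of the initial estimator.

\subsection{Related Work}

Indirect inference is due to \citet{GMR93}, and its use for bias correction was developed by \citet{Kuk95} and \citet{G19}. We follow \citet{GT96} in matching an auxiliary estimating function. The recent semiparametric extension of JINI by \citet{Z26} allows $p^2\log(n)/n\to0$, with a bias bound of order $(p/n)^{3/2}$ apart from spline terms. For Z-estimators, \citet{Lin24} show that the jackknife works when $p^{3/2}/n\to0$, up to logarithms. For $s$-smooth functionals, the iterated bootstrap attains the rate $n^{-1/2}+(p/n)^{s/2}$ \citep{K22}.

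Estimating the terms of a Taylor series without bias is a well-established idea \citep{INK86,R08,BCG15,M15,ZLZ21,KL23}. The closest work is \citet{CK26}, and our statistic has the form of their cross-fitted estimator, applied to an inverse moment map. They treat functionals of a mean in Banach spaces with an unknown sampling law. For analytic functionals they use about $\log n$ terms and obtain normality when $p\log^2(n)=o(n)$. In our Euclidean parametric setting, we use a number of terms proportional to $n$, remove the logarithms, and prove normality in a range where the nonlinear terms do not vanish.

Inference with $p$ proportional to $n$ has been developed for particular models, notably generalized linear models with Gaussian or similarly structured covariates \citep{SC19,CLM24}. We are not aware of an earlier result in this regime for general parametric models.

\begin{table}[h]
\centering
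\caption{Dimensions for which linear contrasts are proved to be asymptotically normal. The assumptions differ between rows.}
\begin{tabular}{ll}
\toprule
Method & Dimension\\
\midrule
JINI, inconsistent initial estimator \citep{Z22} & $p^4=o(n)$\\
Calibrated estimator \citep{Z26} & $p^2\log n=o(n)$\\
Jackknife \citep{Lin24} & $p^{3/2}=o(n)$, up to logarithms\\
Taylor correction \citep{CK26} & $p\log^2n=o(n)$\\
U-JINI & $p\le cn$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}

Section~\ref{sec:def} defines U-JINI. Sections~\ref{sec:bias} and \ref{sec:inf} treat its bias and its use for inference, and Section~\ref{sec:fixed} covers fixed designs. Lower bounds are in Section~\ref{sec:lower}, examples in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:concl}. The assumptions are collected in Section~\ref{sec:cond}, and the proofs in the supplementary materials.

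\section{U-statistic Indirect Inference Estimator (U-JINI)}\label{sec:def}

Let $X_1,\dots,X_n$ be independent with law $F_{\theta_0}$, where $\theta_0\in\Theta\subset\R^p$. The initial estimator solves $\sum_i\psi(X_i,\pi)=0$, and its limit $\pi(\theta)$ satisfies $\E_\theta\psi\{X,\pi(\theta)\}=0$. For $t\in\Theta$, define
\[
g(x,t)=\psi\{x,\pi(t)\},\qquad m_t(z)=\E_{t+z}\,g(X,t),\qquad \Omega_t(z)=\E_{t+z}\,g(X,t)g(X,t)\T ,
\]
and let $J_t=Dm_t(0)$ and $\Omega_t=\Omega_t(0)$. The theory applies to any $g$ satisfying the conditions of Section~\ref{sec:cond}, for instance the influence function of an initial estimator.

Suppose that $\E_\theta\psi(X,\pi)$ is continuously differentiable, with nonsingular derivative $G$ in $\pi$. Then $A=D\pi(\theta)=-G^{-1}J_\theta$, and the initial estimator has sandwich variance $\Sigma=G^{-1}\Omega_\theta(G^{-1})\T$. The classical asymptotic variance of JINI is therefore
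\begin{equation}\label{eq:V}
V(\theta)=A^{-1}\Sigma(A^{-1})\T=J_\theta^{-1}\Omega_\theta(J_\theta^{-1})\T .
\end{equation}

Put $h_t(x)=J_t^{-1}g(x,t)$ and $\mu_t=J_t^{-1}m_t$, and let $\nu_t$ be the local inverse of $\mu_t$ at zero. For $t$ near $\theta_0$ we have $\theta_0=t+\nu_t\{\E_{\theta_0}h_t(X)\}$. We expand $\nu_t$ in a power series and estimate each power without bias. For an index set $I$ of size $N$ and a function $f$ holomorphic near zero, let
\begin{equation}\label{eq:U}
U_{t,I}(f)=\sum_{k=0}^K\binom Nk^{-1}\sum_{\{i_1<\dots<i_k\}\subset I}\frac{D^k(f\circ\nu_t)(0)}{k!}\,[h_t(X_{i_1}),\dots,h_t(X_{i_k})].
\end{equation}
This statistic estimates $f(\theta_0-t)$.

To choose the centre $t$, split the sample into sets $I_0,I_1,I_2$ of sizes $n_0,N,N$, with $N\ge n/4$. Let $\widetilde\theta\in\Theta$ be any pilot estimator computed on $I_0$, such as JINI. We round it to a countable set to avoid questions of measurability. Let $\bar\theta_a$ be the truncated moment estimator of Lemma~\ref{le:guard}, computed on $I_a$ with tolerance $\delta$. It serves only as a safeguard. For $a=1,2$, set
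\[
t_a=\begin{cases}\widetilde\theta&\text{if }\|\widetilde\theta-\bar\theta_{3-a}\|\le2\delta,\\ \bar\theta_{3-a}&\text{otherwise.}\end{cases}
\]
With $K=\lfloor\gamma N\rfloor$ and ${\rm id}(z)=z$, U-JINI is
\begin{equation}\label{eq:def}
\check\theta=\frac12\sum_{a=1}^2\{t_a+U_{t_a,I_a}({\rm id})\}.
\end{equation}
The constants $\delta$ and $\gamma$ depend only on the constant $M$ of Section~\ref{sec:cond}.

\begin{Remark}
Like JINI, U-JINI is defined through exact expectations under the model and does not use the likelihood. For fixed $p$, \eqref{eq:U} can be evaluated in polynomial time from the Taylor coefficients of $f\circ\nu_t$ and those of $y\mapsto\prod_{i\in I}\{1+y\T h_t(X_i)\}$. For growing $p$, we claim no efficient algorithm.
\end{Remark}

\section{Bias of U-JINI}\label{sec:bias}

Given the centre, the expectation of \eqref{eq:U} is a Taylor polynomial, so its bias decreases geometrically in $K$. The question is how large $K$ can be before the variance explodes. Bounding each coefficient through its operator norm gives a variance of order $n^{-1}k!\,(Cp/n)^{k-1}$ for the term of order $k$, which restricts $K$ to about $n/p$. The coefficients are symmetric, however, and a complex Gaussian integral improves the bound to $n^{-1}k\{C(p+k)/n\}^{k-1}$. Both $p$ and $K$ can then be proportional to $n$.

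\begin{Theorem}\label{th:bias}
Under Assumptions~\ref{A} to \ref{D}, there are positive constants $\delta,\gamma,c,C$, depending only on $M$, with the following property. If $p\le cn$, then for every pilot, every $\theta_0\in\Theta$ and every unit vector $s$,
\[
\|\E(\check\theta)-\theta_0\|\le Ce^{-cn},\qquad \E\{s\T(\check\theta-\theta_0)\}^2\le C/n .
\]
\end{Theorem}

Already for fixed $p$, the bias is smaller than every power of $n$, with no linearity condition on the initial bias. The exponent does not deteriorate as $p$ grows. If each $\nu_t$ is a polynomial of degree at most $K$ that inverts $\mu_t$ on all of $\Theta-t$, as in \eqref{eq:gauss}, then \eqref{eq:U} shows that U-JINI is exactly unbiased.

\section{Inference in Increasing Dimensional Settings}\label{sec:inf}

When $p$ is proportional to $n$, terms of every order in \eqref{eq:U} can contribute to the variance. Moreover, $\theta_0$ cannot in general be estimated consistently in norm, so a plug-in variance estimator has no obvious justification. We use the fact that the exact variance
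\[
v_{t,s}(z)=N\var_{t+z}\{s\T U_{t,I}({\rm id})\}
\]
is itself a bounded holomorphic function of $z$ (Lemma~\ref{le:v}). It can therefore be estimated by \eqref{eq:U} again:
\[
\widehat\sigma_s^2=\frac1{4N}\Big|\sum_{a=1}^2U_{t_a,I_a}(v_{t_a,s})\Big| .
\]
In the next two theorems, the model, $\theta_0$ and the unit vector $s$ may change arbitrarily with $n$, provided that the constants in the assumptions stay fixed.

\begin{Theorem}\label{th:wald}
Under Assumptions~\ref{A} to \ref{D}, suppose that $p\le cn$ and $\pr(\|\widetilde\theta-\theta_0\|>\delta)\to0$. Then
\[
s\T(\check\theta-\theta_0)/\widehat\sigma_s\overset{D}{\to}\mathcal N(0,1),
\]
and $C^{-1}\le n\widehat\sigma_s^2\le C$ with probability tending to one.
\end{Theorem}

\begin{Theorem}\label{th:lin}
Under Assumptions~\ref{A} to \ref{E}, suppose that $p=o(n)$, $n_0=o(n)$ and $\|\widetilde\theta-\theta_0\|=o_p(1)$. Then
\begin{equation}\label{eq:lin}
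\sqrt n\,s\T(\check\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^ns\T J_{\theta_0}^{-1}g(X_i,\theta_0)+o_p(1),
\end{equation}
and $\sqrt n\,s\T(\check\theta-\theta_0)/\{s\T V(\theta_0)s\}^{1/2}\overset{D}{\to}\mathcal N(0,1)$.
\end{Theorem}

A suitable pilot always exists. Take $n_0$ to be $\lceil\sqrt{np}\,\rceil$, or the next integer, and use the estimator of Lemma~\ref{le:guard} on $I_0$. Its tolerance is $\delta$ for Theorem~\ref{th:wald}, and tends to zero slowly enough for Theorem~\ref{th:lin}. With this pilot, the Wald CIs have asymptotically exact coverage, uniformly over $\Theta$ and $s$.

Theorem~\ref{th:lin} replaces the condition $p^4=o(n)$ by $p=o(n)$, which is the condition under which \citet{Z22} prove consistency. If $g$ is the score function, $V(\theta_0)$ is the inverse Fisher information.

\section{Extension to Fixed Designs}\label{sec:fixed}

Now let the $X_i$ be independent with laws $F_{i,\theta_0}$, and let each have its own function $g_i$, with corresponding $m_{i,t}$ and $J_{i,t}$. Write $\bar m_{t,a}$ and $\bar J_{t,a}$ for the averages over $I_a$. A product of distinct observations no longer estimates a power of a common mean, so Taylor coefficients cannot be used. The estimator is instead built from a Newton-type series, which reduces to the Taylor series for identically distributed data. It is defined in Supplementary Material~\ref{sm:fixed}.

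\begin{Theorem}\label{th:fixed}
Let $p$ be fixed. Suppose that Assumptions~\ref{A}, \ref{B}, \ref{C} and \ref{E} hold for every $i$ with the same constants, and that $\bar m_{t,a}$ and $\bar J_{t,a}$ satisfy the first two inequalities of Assumption~\ref{D}. Then the bounds of Theorem~\ref{th:bias} hold for all large $n$, with constants depending on $M$ and $p$. If also $n_0=o(n)$ and the pilot is consistent, then
\[
\check\theta-\theta_0=\frac1{2N}\sum_{a=1}^2\sum_{i\in I_a}\bar J_{\theta_0,a}^{-1}\,g_i(X_i,\theta_0)+o_p(n^{-1/2}).
\]
\end{Theorem}

In particular, if both average Jacobians converge to $J$ and the average covariance of the $g_i(X_i,\theta_0)$ converges to $\Omega$, the limiting law is normal with the variance in \eqref{eq:V}.

\section{Optimality}\label{sec:lower}

The following bounds hold for arbitrary estimators, including those that use the likelihood.

\begin{Theorem}\label{th:lower}
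\begin{enumerate}
\item Let $X$ have $p$ independent Bernoulli coordinates with means $\expit(\theta_j)$, where $\|\theta\|\le1$. Every estimator with finite mean satisfies $\sup_\theta\|\E_\theta(\widehat\theta)-\theta\|\ge14^{-(n+2)}$.
\item Let $X$ be Bernoulli with mean $q(\theta)$, where $q:[-1,1]\to(0,1)$ is infinitely differentiable and $q'>0$. If some sequence of estimators has maximal bias $O(e^{-cn})$ with $c>0$, then $q$ is real analytic.
\item In model \eqref{eq:gauss} with $p\ge2$, every estimator satisfies
\[
\sup_\theta\E_\theta(\widehat\tau-\tau)^2\ge\tfrac1{16}\min\{1,(p-1)/n^2\}.
\]
If $\limsup p/n>0$, no estimator satisfies \eqref{eq:lin} for $s=e_1$ along every sequence $\theta_0$.
\end{enumerate}
The models in parts 1 and 3 satisfy Assumptions~\ref{A} to \ref{E} with absolute constants, taking $g(x,t)=x-\E_t(X)$.
\end{Theorem}

Thus the bias $e^{-cn}$ is optimal up to the value of $c$. The rate $n^{-1/2}$ requires $p=O(n)$, and the classical expansion \eqref{eq:lin} requires $p=o(n)$.

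\section{Examples}\label{sec:examples}

Analyticity is inherited from a latent model, however irregular the observation mechanism or the function $g$ may be. Write $\B(r)=\{z\in\C^p:\|z\|<r\}$.

\begin{Proposition}\label{pr:latent}
Let $X$ be generated from a latent variable $X^*$ by a mechanism that does not depend on $\theta$. Suppose that, for every $t$, the likelihood ratio $L_z(X^*)$ of $t+z$ against $t$ extends holomorphically to $\B(r)$, with $\E_t|L_z|^2\le M_0$. Then every $g$ satisfying Assumption~\ref{B} also satisfies Assumption~\ref{C}, after enlarging $M$ by an amount depending only on $M$, $r$ and $M_0$.

The condition on $L_z$ holds in any natural exponential family whose sufficient statistic $T$ satisfies $\E_t\exp\{|u\T(T-\E_tT)|/\kappa\}\le2$ for all $t$ and all unit $u$.
\end{Proposition}

\subsection{Regression with Rounded, Censored or Misclassified Responses}

Let $Y^*=Z\T\theta+\varepsilon$, with $\|\theta\|\le1$ and $\varepsilon\sim\mathcal N(0,1)$ independent of $Z$. The law of $Z$ is known, with $\E(ZZ\T)=I_p$ and $\E\exp\{(u\T Z)^2/\kappa^2\}\le2$ for unit $u$. We observe $Z$ and a response $Y\in[0,1]$ drawn from $Y^*$ by a known mechanism, such that $q(y)=\E(Y\mid Y^*=y)$ is nondecreasing and not constant. This covers rounding to a bounded scale, two-sided censoring, and thresholding followed by misclassification. The initial estimator is least squares of $Y$ on $Z$, which ignores the mechanism.

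\begin{Corollary}\label{co:reg}
This model satisfies Assumptions~\ref{A} to \ref{E} with constants depending only on $\kappa$ and $q$. Hence Theorems~\ref{th:bias}, \ref{th:wald} and \ref{th:lin} apply.
\end{Corollary}

The covariates need not be Gaussian or have independent coordinates, and $\theta$ need not be sparse.

\subsection{Logistic Regression with Misclassified Responses}

Consider the running example of \citet{Z22}, in which $\pr(Y_i=1)=(1-\alpha)\expit(x_i\T\theta)$ with a known $\alpha<1$. Let $p$ be fixed, let $\Theta$ satisfy Assumption~\ref{A}, and let the covariates be bounded. Suppose that the eigenvalues of their average Gram matrices on $I_1$ and $I_2$ are bounded away from zero. The centred naive score is $g_i(y,t)=x_i\{y-(1-\alpha)\expit(x_i\T t)\}$.

Its first two moments are holomorphic and bounded while $|x_i\T z|\le1$. Its average Jacobians are uniformly positive definite on $\Theta$, and $g_i$ and $J_{i,t}$ are Lipschitz in $t$. So Theorem~\ref{th:fixed} applies, and gives bias $O(e^{-cn})$ where the guarantee for JINI is $O(n^{-1})$.

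\section{Conclusions}\label{sec:concl}

In analytic models, an inconsistent initial estimating equation is enough to obtain exponentially small bias and valid Wald intervals up to the largest possible order of $p$. Several questions remain open. Our constant $c$ is small, and we do not determine the largest admissible ratio $p/n$ or the smallest attainable variance when that ratio does not vanish. Fixed designs with growing $p$ and dependent observations are not covered. Finally, our results are theoretical. Applications with large $p$ will need an efficient approximation of \eqref{eq:U} and an analysis of simulation error.

\section{Technical Conditions}\label{sec:cond}

The constant $M\ge2$ does not depend on $n$ or $p$. Vectors carry the Euclidean norm and matrices the operator norm. Each condition is required for all $\theta,t\in\Theta$ and all unit $u\in\R^p$.

\begin{Assumption}\label{A}
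The set $\Theta$ is compact and convex, has nonempty interior, and has diameter at most $M$.
\end{Assumption}

The bound on the diameter is the usual normalization of the signal when $p$ is proportional to $n$.

\begin{Assumption}\label{B}
$\E_t\,g(X,t)=0$ and $\E_\theta\{u\T g(X,t)\}^4\le M^4$.
\end{Assumption}

Only four moments are needed, and $g$ may be discontinuous.

\begin{Assumption}\label{C}
The functions $m_t(z)$ and $\Omega_t(z)$ extend holomorphically from $(\Theta-t)\cap\B(1/M)$ to $\B(1/M)$, where their norms are at most $M$.
\end{Assumption}

By Assumption~\ref{A}, the extensions are unique and are real at real points. This condition takes the place of all conditions on the initial bias function. It is a genuine restriction when $p$ grows, because the radius $1/M$ must not shrink.

\begin{Assumption}\label{D}
$\|m_t(\theta-t)\|\ge\|\theta-t\|/M$, $\ \sigma_{\min}(J_t)\ge1/M$, and $\lambda_{\min}(\Omega_t)\ge1/M$.
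\end{Assumption}

These are uniform versions of the familiar requirements that $\pi$ be injective, with nonsingular Jacobian, and that the initial estimator have nondegenerate variance.

\begin{Assumption}\label{E}
For a fixed nondecreasing function $\omega$ with $\omega(0+)=0$,
\[
\|J_t-J_\theta\|+\big(\E_\theta[u\T\{g(X,t)-g(X,\theta)\}]^2\big)^{1/2}\le\omega(\|t-\theta\|).
\]
\end{Assumption}

This continuity condition is used only for the linear expansions in Theorems~\ref{th:lin} and \ref{th:fixed}.

\newpage
\appendix
\centerline{\Large\sc Supplementary Materials}

\section{A series expansion with dimension-free bounds}

Fix a centre $t$ and put $R=2M^2$. We work under the following condition.

\medskip\noindent
(H) The vectors $h_1,\dots,h_N\in\R^p$ are independent, and $\E_\theta(u\T h_i)^4\le R^4$ for all $\theta\in\Theta$ and unit $u$. The mean $\mu_i(z)=\E_{t+z}h_i$ extends holomorphically to $\B(1/R)$, is bounded there by $R$, and satisfies $\mu_i(0)=0$ and $D\mu_i(0)=I_p$.

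\medskip
Under Assumptions~\ref{A} to \ref{D}, the vectors $h_i=h_t(X_i)$ satisfy (H) and are identically distributed. We call this the \emph{identical case}. The general case is needed only for Theorem~\ref{th:fixed}. For a multilinear form, $\|\cdot\|$ is the supremum over complex unit arguments, and $\|\cdot\|\HS$ is the Euclidean norm of its array of coefficients.

The operator in the first lemma is Leibenson's solution of Gleason's problem \citep[Section 6.6]{Ru80}.

\begin{Lemma}\label{le:div}
Let $f$ be holomorphic on $\B(\rho)$, with values in a finite dimensional normed space, and let $\|f\|\le F$. Then $\mathcal Lf(z)=\int_0^1Df(xz)\,dx$ is holomorphic, $f(z)=f(0)+\mathcal Lf(z)z$, and $\|\mathcal Lf(z)\|\le4F/\rho$.
\end{Lemma}

\begin{proof}
Only the bound needs proof. We may take $F=\rho=1$ and $z\ne0$. The Schwarz lemma gives $\|\mathcal Lf(z)z\|=\|f(z)-f(0)\|\le2\|z\|$. If $w$ is a unit vector orthogonal to $z$, the disc $\{xz+yw:|y|<\sqrt{1-x^2}\}$ lies in $\B(1)$. Cauchy's estimate gives $\|Df(xz)w\|\le(1-x^2)^{-1/2}$, so $\|\mathcal Lf(z)w\|\le\pi/2$. Finally, $2+\pi/2<4$.
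\end{proof}

Let $D_i=\mathcal L\mu_i$. Then $\mu_i(z)=D_i(z)z$, $D_i(0)=I_p$ and $\|D_i\|\le4R^2$. By the Schwarz lemma, $\|D_i(z)-I_p\|\le5R^3\|z\|$. With $\rho_0=1/(10R^3)$, it follows that
\[
\|D_i(z)^{-1}\|\le2\quad\text{and}\quad\|\mu_i(z)\|\le\tfrac32\|z\|\qquad\text{on }\B(\rho_0).
\]

Let $\rho\le\rho_0$ and $\lambda=8/\rho$. Let $f$ be a scalar holomorphic function on $\B(\rho)$, real at real points, with $|f|\le F$. Starting from $f_\emptyset=f$, define $k$-linear forms by
\[
f_{i_1\dots i_k}(z)[w_1,\dots,w_k]=\big\{\mathcal Lf_{i_1\dots i_{k-1}}(z)\,D_{i_k}(z)^{-1}w_k\big\}[w_1,\dots,w_{k-1}].
\]
Lemma~\ref{le:div} gives $\|f_{i_1\dots i_k}(z)\|\le F\lambda^k$ on $\B(\rho)$. It also gives
\[
f_{i_1\dots i_{k-1}}(z)[\,\cdot\,]=f_{i_1\dots i_{k-1}}(0)[\,\cdot\,]+f_{i_1\dots i_k}(z)[\,\cdot\,,\mu_{i_k}(z)].
\]
Iterating this identity, we obtain
\begin{equation}\label{eq:newton}
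f(z)=\sum_{k=0}^Kf_{i_1\dots i_k}(0)[\mu_{i_1}(z),\dots,\mu_{i_k}(z)]+f_{i_1\dots i_{K+1}}(z)[\mu_{i_1}(z),\dots,\mu_{i_{K+1}}(z)].
\end{equation}
Define
\begin{equation}\label{eq:Ugen}
U(f)=\sum_{k=0}^K\ \operatorname*{ave}_{(i_1,\dots,i_k)}f_{i_1\dots i_k}(0)[h_{i_1},\dots,h_{i_k}],
\end{equation}
where the average is over ordered tuples of distinct indices. Vector valued functions are treated coordinatewise.

In the identical case, \eqref{eq:Ugen} equals \eqref{eq:U}. Indeed, the forms then do not depend on the indices, and substituting $z=\nu_t(y)$ in \eqref{eq:newton} shows that their symmetrizations are $D^k(f\circ\nu_t)(0)/k!$. The average in \eqref{eq:Ugen} depends only on these symmetrizations.

\section{Bias and variance for a fixed centre}

Fix $\theta=t+z\in\Theta$, and write $\mu_i=\E_\theta h_i$ and $\xi_i=h_i-\mu_i$. Expanding \eqref{eq:Ugen} multilinearly gives the Hoeffding decomposition
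\[
U(f)=\sum_{j=0}^KU_j,\qquad U_j=\sum_{|S|=j}a_S[\xi_S].
\]
Here $\xi_S=(\xi_i)_{i\in S}$ and $a_S$ is a deterministic $|S|$-linear form. The terms $a_S[\xi_S]$ are orthogonal, and $U_0=\E_\theta U(f)$. Let $w_j=p+j$ in the identical case and $w_j=pj$ in general.

\begin{Lemma}\label{le:mom}
Assume (H). There are constants $c_\rho,C>0$, depending only on $R$ and $\rho$, such that the following hold if $K\ge1$ and $w_K\le c_\rho N$.
\begin{enumerate}
\item If $\|z\|\le\rho/24$, then $|\E_\theta U(f)-f(z)|\le F2^{-K}$ and
\[
\var(U_j)\le\frac{CF^2j2^{-j}}N,\qquad\sum_{j\ge2}\var(U_j)\le\frac{CF^2p}{N^2},\qquad\|Na_{\{i\}}-Df(0)\|\le CF\|z\| .
\]
\item For every $\theta\in\Theta$, $\E_\theta U(f)^2\le F^2C^K$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Put $\Gamma=(2\lambda R)^2$ and $c_\rho=1/(4\Gamma)$, so that $K\le N/4$. If $\|z\|\le\rho/24$, then $\lambda\|\mu_i\|\le1/2$. Averaging \eqref{eq:newton} over tuples of distinct indices then gives the bias bound.

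\emph{Operator norms.} Let $\Lambda=\max(1,2\lambda\max_i\|\mu_i\|)$. Then $\Lambda=1$ in part 1, and $\Lambda\le2\lambda R$ always. A fraction $\binom kj/\binom Nj$ of the $k$-tuples contain a given set $S$ of size $j$. Hence
\begin{equation}\label{eq:aS}
\|a_S\|\le\frac{F\lambda^j}{\binom Nj}\sum_{k=j}^K\binom kj\big(\lambda\max_i\|\mu_i\|\big)^{k-j}\le\frac{2F\Lambda^K(2\lambda)^j}{\binom Nj},
\end{equation}
because $\sum_{k\ge j}\binom kj2^{-(k-j)}=2^{j+1}$. For $S=\{i\}$, the term $k=1$ contributes $Df(0)/N$. In part 1, the other terms have total norm at most $N^{-1}F\lambda\sum_{k\ge2}k(3\lambda\|z\|/2)^{k-1}\le CF\|z\|/N$.

\emph{Hilbert--Schmidt norms.} For $j\ge1$, we claim that $\|a_S\|\HS^2\le d_j\|a_S\|^2$, where $d_j=p^{j-1}$ in general and $d_j=\binom{p+j-2}{j-1}$ in the identical case. The general bound follows by fixing $j-1$ arguments at basis vectors.

In the identical case, $a_S$ is symmetric, since relabelling the elements of $S$ merely permutes the tuples in \eqref{eq:Ugen}. Let $\zeta$ be a standard complex Gaussian vector in $\C^p$. The monomials $\zeta^\alpha$ are orthogonal with $\E|\zeta^\alpha|^2=\alpha!$ \citep{B61}. So a symmetric $k$-linear form $b$ satisfies $\E|b[\zeta,\dots,\zeta]|^2=k!\,\|b\|\HS^2$. Apply this to $b=a_S[\,\cdot\,,\dots,\cdot\,,e_l]$ and sum over $l$:
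\[
(j-1)!\,\|a_S\|\HS^2=\E\|a_S[\zeta,\dots,\zeta,\cdot\,]\|^2\le\|a_S\|^2\,\E\|\zeta\|^{2(j-1)}=\|a_S\|^2\,p(p+1)\cdots(p+j-2).
\]
This proves the claim.

\emph{Variances.} Each covariance matrix $\Sigma_i$ of $\xi_i$ has norm at most $R^2$. Thus
\[
\E\,a_S[\xi_S]^2=\Big\langle a_S,\Big(\bigotimes_{i\in S}\Sigma_i\Big)a_S\Big\rangle\le R^{2j}\|a_S\|\HS^2 .
\]
Since $\binom Nj=\frac Nj\binom{N-1}{j-1}$, in both cases $d_j/\binom Nj\le(j/N)\{w_j/(N-j)\}^{j-1}$. With \eqref{eq:aS} and $N-j\ge N/2$, this yields
\begin{equation}\label{eq:level}
\var(U_j)\le R^{2j}\sum_{|S|=j}\|a_S\|\HS^2\le4F^2\Lambda^{2K}\Gamma\,\frac jN\Big(\frac{2\Gamma w_j}N\Big)^{j-1}.
\end{equation}
The last bracket is at most $1/2$, which gives the first variance bound. For the second, keep one factor of the bracket and use $w_j\le2pj$. Part 2 follows from \eqref{eq:level} and from \eqref{eq:aS} with $j=0$.
\end{proof}

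\begin{Lemma}\label{le:v}
Under Assumptions~\ref{A} to \ref{D}, let $p+K\le c_{\rho_0}N$, $K\ge1$ and $\rho_1=\rho_0/24$. Then $v_{t,s}$ extends holomorphically to $\B(\rho_1)$, where it is bounded by a constant $C$. Moreover, $v_{t,s}(z)\ge M^{-5}/2$ for real $\|z\|\le\delta_0$. The constants $C$ and $\delta_0\in(0,\rho_1)$ depend only on $M$.
\end{Lemma}

\begin{proof}
Take $f(z)=s\T z$, $\rho=\rho_0$ and $F=1$. The forms $a_S=a_S(z)$ are polynomials in $\mu_t(z)$. The covariance $\Sigma(z)=J_t^{-1}\{\Omega_t(z)-m_t(z)m_t(z)\T\}(J_t^{-1})\T$ is holomorphic, with norm at most $2M^4\le R^2$. Therefore
\[
v_{t,s}(z)=N\sum_{S\ne\emptyset}\big\langle a_S(z),\Sigma(z)^{\otimes|S|}a_S(z)\big\rangle
\]
is holomorphic, the pairing being bilinear. The bounds on $\|a_S\|$ and $\|a_S\|\HS$ in the previous proof hold for complex $z\in\B(\rho_1)$, with $\Lambda=1$. So the second inequality in \eqref{eq:level} gives $|v_{t,s}|\le C$.

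Cauchy's estimate gives $\|J_t\|\le M^2$. Keeping only the linear term, we get $v_{t,s}(0)\ge s\T V(t)s\ge M^{-5}$. By the Schwarz lemma, $|v_{t,s}(z)-v_{t,s}(0)|\le2C\|z\|/\rho_1$, which completes the proof.
\end{proof}

\section{The safeguard estimator}

\begin{Lemma}\label{le:guard}
Assume \ref{A} to \ref{C} and the first inequality of \ref{D}. For every $\delta\in(0,1)$ there is an estimator $\bar\theta$ based on $N$ observations, with finitely many values in $\Theta$, such that
\[
\pr(\|\bar\theta-\theta_0\|>\delta)\le2\exp(C_\delta\,p-c_\delta N),
\]
where $C_\delta,c_\delta>0$ depend only on $\delta$ and $M$. The same holds in the setting of Theorem~\ref{th:fixed}, with $m_t$ replaced by its average.
\end{Lemma}

\begin{proof}
Put $b=\delta/M$, $\epsilon=b/(16M^2)$ and $H=16M^2/b$, and let $\phi$ denote truncation to $[-H,H]$. Choose an $\epsilon$-net $\mathcal T\subset\Theta$ with at most $(1+2M/\epsilon)^p$ points, and a $1/2$-net $\mathcal U$ of the unit sphere with at most $5^p$ points. Let $\bar\theta$ minimize over $t\in\mathcal T$ the criterion
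\[
Q(t)=\max_{u\in\mathcal U}\Big|N^{-1}\sum_i\phi\{u\T g(X_i,t)\}\Big| .
\]
Truncation changes each mean by at most $M^2/H=b/16$. By Hoeffding's inequality and a union bound, all the averages are within $b/16$ of their means, except on an event of the stated probability. Outside that event,
\[
\tfrac12\|m_t(\theta_0-t)\|-b/8\le Q(t)\le\|m_t(\theta_0-t)\|+b/8\qquad(t\in\mathcal T).
\]
At the net point nearest to $\theta_0$, the Schwarz lemma gives $\|m_t(\theta_0-t)\|\le M^2\epsilon$, so $Q(t)\le3b/16$. If $\|t-\theta_0\|>\delta$, Assumption~\ref{D} gives $Q(t)>3b/8$. Hence $\|\bar\theta-\theta_0\|\le\delta$. The argument does not use that the observations have a common law.
\end{proof}

\section{Proof of Theorem~\ref{th:bias}}\label{sm:bias}

We choose the constants in the following order. Let $\delta=\min(\rho_1/24,\delta_0)/3$, which determines $c_\delta$ and $C_\delta$. Let $C_0>1$ be the constant in part 2 of Lemma~\ref{le:mom} for $\rho=\rho_0$. Choose $\gamma$ with $2\gamma\le\min(c_{\rho_0},c_{\rho_1})$ and $C_0^\gamma\le e^{c_\delta/4}$. Finally, take $c$ so small that $p\le cn$ implies
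\[
p\le\gamma N,\qquad C_\delta\,p\le c_\delta N/2,\qquad C_\delta\,p\le c_\delta\sqrt{np}/2 .
\]
The last inequality serves only for the pilot described in Section~\ref{sec:inf}. With these choices $K\ge1$, and Lemma~\ref{le:mom} applies with both radii $\rho_0$ and $\rho_1$.

Let $T_a=s\T\{t_a+U_{t_a,I_a}({\rm id})-\theta_0\}$ and $\mathcal E_a=\{\|\bar\theta_{3-a}-\theta_0\|\le\delta\}$. Condition on the observations outside $I_a$, which determine $t_a$ and $\mathcal E_a$. On $\mathcal E_a$ we have $\|t_a-\theta_0\|\le3\delta$, whatever the pilot. Part 1 of Lemma~\ref{le:mom}, with $f(z)=s\T z$, then bounds the conditional mean of $T_a$ by $2^{-K}$ in absolute value, and its conditional variance by $C/N$.

The complement of $\mathcal E_a$ has probability at most $2e^{-c_\delta N/2}$. On it, the conditional second moment of $T_a$ is at most $2M^2+2C_0^K\le Ce^{c_\delta N/4}$. Therefore
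\[
|\E T_a|\le2^{-K}+Ce^{-c_\delta N/4},\qquad\E T_a^2\le4^{-K}+C/N+Ce^{-c_\delta N/4}.
\]
Average over $a$, take the supremum over $s$, and decrease $c$ if necessary. \qed

\section{Proof of Theorem~\ref{th:wald}}

The main step is a central limit theorem in which no term of the Hoeffding decomposition is assumed to dominate. It is in the spirit of \citet{dJ90}.

\begin{Lemma}\label{le:clt}
Consider any sequence of problems in the identical case that satisfy the conditions of part 1 of Lemma~\ref{le:mom}, with $R,\rho,F$ fixed and $N\to\infty$. Let $W=\sqrt N\{U(f)-\E U(f)\}$. If $\var(W)$ is bounded away from zero, then $W/\var(W)^{1/2}\overset{D}{\to}\mathcal N(0,1)$.
\end{Lemma}

\begin{proof}
\emph{Step 1: a moment inequality.} For a random real matrix or vector $A$, put $\|A\|_4=[\E\operatorname{tr}\{(A\T A)^2\}]^{1/4}$. Suppose that $\E(B\mid A)=0$, and write $x=\|A\|_4$ and $y=\|B\|_4$. When we expand the trace for $A+B$, the terms linear in $B$ have mean zero. H\"older's inequality for Schatten norms then gives
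\[
\|A+B\|_4^4\le x^4+6x^2y^2+4xy^3+y^4\le(x^2+4y^2)^2 .
\]
It follows that, for matrices $H_S$ that are multilinear in $\xi_S$,
\begin{equation}\label{eq:bonami}
\Big\|\sum_SH_S\Big\|_4^2\le\sum_S4^{|S|}\|H_S\|_4^2 .
\end{equation}
This is the usual induction for Bonami's lemma \citep[Section 9.1]{OD14}. Let $B$ collect the terms containing the last variable, apply the induction hypothesis to $B$ conditionally on that variable, and use Minkowski's inequality.

Also, $\E(u\T\xi_i)^4\le(2R)^4$ for unit $u$. By Minkowski's inequality, $\E\|G\xi_i\|^4\le C\|G\|\HS^4$ for any fixed matrix $G$. In particular $\E\|\xi_i\|^4\le Cp^2\le CN^2$.

\emph{Step 2: martingale representation.} Fix $\ell$ and let $W_\ell=\sqrt N\sum_{1\le j\le\ell}U_j$, with $U_j=0$ for $j>K$. Constants may now depend on $\ell$. By \eqref{eq:aS}, $\|a_S\|\le CN^{-|S|}$ for $|S|\le\ell$. Grouping terms by their largest index, we have
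\[
W_\ell=N^{-1/2}\sum_{i=1}^NY_i\T\xi_i,\qquad Y_i=N\sum_{S\subset\{1,\dots,i-1\},\ |S|<\ell}a_{S\cup\{i\}}[\xi_S,\cdot\,].
\]
By \eqref{eq:bonami},
\[
\|Y_i\|_4^2\le CN^2\sum_{k<\ell}N^k\cdot N^{-2(k+1)}\cdot N^k\le C .
\]
The three factors in the sum bound the number of sets of size $k$, the squared norm of the form, and $\|\prod_{l\in S}\|\xi_l\|\,\|_4^2$. Hence $\sum_i\E(N^{-1/2}Y_i\T\xi_i)^4\le C/N$, which is Lyapunov's condition.

\emph{Step 3: conditional variances.} The sum of the conditional variances is $N^{-1}\sum_iQ_i$, where $Q_i=Y_i\T\Sigma Y_i$ and $\Sigma$ is the covariance of $\xi_i$. For $l<i$, write $Y_i=Y_{il}+G_{il}\xi_l$, where neither $Y_{il}$ nor the $p\times p$ matrix $G_{il}$ involves $\xi_l$. As above, $\|Y_{il}\|_4\le C$.

The matrix $G_{il}$ is $N$ times a sum of matrices $a_{S\cup\{l,i\}}[\xi_S,\cdot\,,\cdot\,]$. The Schatten 4-norm of a $p\times p$ matrix is at most $p^{1/4}$ times its operator norm. So \eqref{eq:bonami} gives
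\[
\|G_{il}\|_4^2\le CN^2\sum_{k<\ell-1}N^k\cdot N^{-2(k+2)}\cdot p^{1/2}N^k\le CN^{-3/2}.
\]
Consequently $\E\|G_{il}\|^4\le CN^{-3}$ and $\E\|G_{il}\|\HS^4\le CpN^{-3}\le CN^{-2}$. By the Efron--Stein and Cauchy--Schwarz inequalities,
\begin{align*}
\var(Q_i)&\le\sum_{l<i}\E\big(2Y_{il}\T\Sigma G_{il}\xi_l+\|\Sigma^{1/2}G_{il}\xi_l\|^2\big)^2\\
&\le C\sum_{l<i}\big\{\E(\|G_{il}\|^2\|Y_{il}\|^2)+\E\|G_{il}\|\HS^4\big\}\le CN^{-1/2}.
\end{align*}
Thus $N^{-1}\sum_iQ_i-\var(W_\ell)\to0$ in probability.

\emph{Step 4: conclusion.} Every subsequence has a further subsequence along which $\var(W)\to\sigma^2>0$ and $\var(W_\ell)\to\sigma_\ell^2$ for every $\ell$. A martingale array that satisfies Lyapunov's condition, and whose conditional variances sum to a constant in the limit, is asymptotically centred normal with that variance \citep[Corollary 3.1]{HH80}. So $W_\ell\overset{D}{\to}\mathcal N(0,\sigma_\ell^2)$. By Lemma~\ref{le:mom}, $\var(W-W_\ell)\le C\sum_{j>\ell}j2^{-j}$, with $C$ independent of $\ell$ and $N$. Letting $\ell\to\infty$ gives $W\overset{D}{\to}\mathcal N(0,\sigma^2)$.
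\end{proof}

With probability tending to one, $\widetilde\theta$, $\bar\theta_1$ and $\bar\theta_2$ all lie within $\delta$ of $\theta_0$, and then $t_1=t_2=\widetilde\theta$. It therefore suffices to study the statistics with both centres replaced by $\widetilde\theta$.

Condition on the observations in $I_0$, write $t=\widetilde\theta$, and suppose that $\|t-\theta_0\|\le\delta$. Put $v=v_{t,s}(\theta_0-t)$, which lies in $[M^{-5}/2,C]$ by Lemma~\ref{le:v}. The two variables $s\T\{t+U_{t,I_a}({\rm id})-\theta_0\}$ are conditionally independent, with variance $v/N$ and mean $O(2^{-K})$. Lemma~\ref{le:clt} holds along every sequence, and hence uniformly in $t$. So their average, multiplied by $(2N/v)^{1/2}$, converges to $\mathcal N(0,1)$.

Finally, apply Lemma~\ref{le:mom} to $f=v_{t,s}$ with $\rho=\rho_1$. It shows that $U_{t,I_a}(v_{t,s})-v$ has conditional second moment $O(1/N)$. Hence $2N\widehat\sigma_s^2/v\to1$ in probability, and Slutsky's lemma completes the proof. \qed

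\section{Proof of Theorem~\ref{th:lin}}\label{sm:lin}

Choose $\epsilon_n\to0$ such that $\pr(\|\widetilde\theta-\theta_0\|>\epsilon_n)\to0$. As in the previous proof, we may replace both centres by $t=\widetilde\theta$, condition on $I_0$, and suppose that $\|t-\theta_0\|\le\epsilon_n$. By Lemma~\ref{le:mom},
\[
s\T\{t+U_{t,I_a}({\rm id})-\theta_0\}=N^{-1}\sum_{i\in I_a}s\T\xi_i+r_a,\qquad N\,\E r_a^2\le C(N4^{-K}+\epsilon_n^2+p/N)\to0 .
\]
Here $\xi_i=J_t^{-1}\{g(X_i,t)-\E_{\theta_0}g(X_i,t)\}$. The variables $s\T\{\xi_i-J_{\theta_0}^{-1}g(X_i,\theta_0)\}$ are independent and centred. By Assumptions~\ref{B}, \ref{D} and \ref{E}, their variances are at most $C\omega(\epsilon_n)^2$. Since $n_0=o(n)$, the observations in $I_0$ contribute $o_p(1)$ to the right side of \eqref{eq:lin}, and $2N/n\to1$. This proves \eqref{eq:lin}. Normality follows from Lyapunov's theorem, because the fourth moments are bounded and $s\T V(\theta_0)s\ge M^{-5}$. \qed

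\section{Definition of the estimator and proof of Theorem~\ref{th:fixed}}\label{sm:fixed}

We use the Steinitz lemma in the form proved by \citet{GS80}: in a real normed space of dimension $d$, vectors of norm at most one that sum to zero can be ordered so that all partial sums have norm at most $d$.

Fix $t$ and $a$, and drop them from the notation for averages. The matrices $J_{i,t}-\bar J$, $i\in I_a$, sum to zero and have norm at most $2M^2$. Order them as in the Steinitz lemma, with $d=p^2$. Then form $N'=\lfloor N/\ell\rfloor$ consecutive groups of size $\ell=\lceil8M^3p^2\rceil$. The average Jacobian $J_G$ of a group $G$ satisfies $\|J_G-\bar J\|\le4M^2p^2/\ell\le1/(2M)$, so $\|J_G^{-1}\|\le2M$. Hence the $N'$ vectors
\[
h_G=J_G^{-1}\,\ell^{-1}\sum_{i\in G}g_i(X_i,t)
\]
satisfy (H). Let $U$ be the statistic \eqref{eq:Ugen} built from them, with $K=\lfloor\gamma N'\rfloor$ and $\gamma p\le c_{\rho_0}$. Put $f(z)=z-\bar J^{-1}\bar m(z)$ and
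\[
T_a(t)=t+\bar J^{-1}N^{-1}\sum_{i\in I_a}g_i(X_i,t)+U(f).
\]
The estimator is $\check\theta=\{T_1(t_1)+T_2(t_2)\}/2$, with centres chosen as in Section~\ref{sec:def} and $\delta=\rho_0/72$.

The function $f$ is bounded by $1+M^2$ on $\B(\rho_0)$, and $Df(0)=0$. If $z=\theta_0-t$ satisfies $\|z\|\le3\delta$, Lemma~\ref{le:mom} gives, for unit $s$,
\[
\E T_a(t)=t+\bar J^{-1}\bar m(z)+f(z)+O(2^{-K})=\theta_0+O(2^{-K}),
\]
\[
\var\{s\T U(f)\}\le C(\|z\|^2/N+1/N^2).
\]
The linear term of $T_a(t)$ has variance $O(1/N)$ in each direction. For arbitrary $t$, the second moment of $T_a(t)-\theta_0$ is at most $C^K$. After decreasing $\gamma$, the argument of Supplementary Material~\ref{sm:bias} applies unchanged and gives both moment bounds.

If the pilot is consistent, then $\|z\|\to0$ in probability, so $U(f)-\E U(f)=o_p(n^{-1/2})$. Assumption~\ref{E} allows us to replace $t$ by $\theta_0$ in the centred linear term, as in Supplementary Material~\ref{sm:lin}. \qed

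\section{Proof of Theorem~\ref{th:lower}}

Parts 1 and 2 use the classical link between Bernoulli bias and polynomial approximation \citep[see][]{JH20}. Part 3 uses a standard mixture argument \citep{IS03}.

\emph{Part 1.} Set $\theta_j=0$ for $j>1$, and let $x=\expit(\theta_1)$ range over $[0.3,0.7]$. Then $\E_\theta(\widehat\theta_1)$ is a polynomial in $x$ of degree at most $n$. Let $k\in\{n+1,n+2\}$ be odd. The $k$th derivative of the logit function is $(k-1)!\{x^{-k}+(1-x)^{-k}\}\ge2^k(k-1)!$.

Take the $k$th finite difference of the bias with step $0.4/k$. It annihilates the polynomial, so its absolute value is at least $(0.8/k)^k(k-1)!$. It is also at most $2^k$ times the maximal bias. Since $k!\ge(k/e)^k$ and $k\le2^k$, the maximal bias is at least $(0.2/e)^k\ge14^{-(n+2)}$.

\emph{Part 2.} The expectations of the estimators are polynomials of degree at most $n$ in $x=q(\theta)$. They approximate $q^{-1}$ uniformly on a compact interval with error $O(e^{-cn})$. By Bernstein's theorem, a function that admits such approximations is real analytic \citep[Chapter 7]{DL93}. Since $(q^{-1})'>0$, the function $q$ is real analytic too.

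\emph{Part 3.} Let $d=p-1$ and $0<b\le\min(1,\sqrt d/n)$. Compare $\theta=0$ with the mixture in which $\tau=-b$ and $\eta$ is uniform on $\{\pm(b/d)^{1/2}\}^d$. In both cases the first coordinate of $X$ has mean zero. The chi-squared divergence between the two laws of the sample is
\[
\cosh(nb/d)^d-1\le\exp\{n^2b^2/(2d)\}-1\le e^{1/2}-1,
\]
so their total variation distance is below $1/2$. Hence every estimator satisfies
\begin{equation}\label{eq:test}
\pr_\theta(|\widehat\tau-\tau|\ge b/2)\ge1/4
\end{equation}
at one of these parameter values. The largest admissible $b$ gives the risk bound.

If $d\ge\kappa n$ along a subsequence, with $0<\kappa\le1$, take $b=(\kappa/n)^{1/2}$. At the above parameter values, \eqref{eq:lin} reads
\[
\widehat\tau-\tau=\bar X_1-2\eta\T(\bar X_{-1}-\eta)+o_p(n^{-1/2})=\bar X_1+o_p(n^{-1/2}),
\]
because $\|\eta\|\to0$. The estimator $\widehat\tau-\bar X_1$ would then contradict \eqref{eq:test}.

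\emph{The assumptions.} In both models, $m_t(z)=\pi(t+z)-\pi(t)$, where $\pi$ is the mean of $X$. Also $\Omega_t(z)=\Delta(t+z)+m_t(z)m_t(z)\T$, with $\Delta(\theta)={\rm diag}\{\expit'(\theta_j)\}$ in part 1 and $\Delta=I_p$ in part 3. These functions are holomorphic and bounded on $\B(1)$. The map $\pi$ is bi-Lipschitz on $\Theta$ with a Lipschitz Jacobian, and $\Delta$ is uniformly positive definite. The centred coordinates of $X$ are independent with bounded fourth moments. All the constants are absolute. \qed

\section{Proofs of Proposition~\ref{pr:latent} and Corollary~\ref{co:reg}}

\emph{Proposition~\ref{pr:latent}.} For complex unit vectors $u,w$, let $G$ be $u\T g(X,t)$ or $\{u\T g(X,t)\}\{w\T g(X,t)\}$. By Assumption~\ref{B}, $\E_t|G|^2$ is bounded by a function of $M$. We have $\E_{t+z}G=\E_t(GL_z)$, and the Cauchy--Schwarz inequality bounds the right side on $\B(r)$. The mean value property gives a square integrable bound for $L_z$ on compact subsets of $\B(r)$. So the right side is holomorphic, by dominated convergence and Morera's theorem.

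In an exponential family, $L_z=e^{z\T T_0}/\E_te^{z\T T_0}$ with $T_0=T-\E_tT$. Let $\|z\|<1/(4\kappa)$. Applying the Cauchy--Schwarz and Jensen inequalities to the real and imaginary parts of $z$ gives $\E_te^{|z\T T_0|}\le\sqrt2$. Hence $|\E_te^{z\T T_0}-1|\le\sqrt2-1<1/2$. Since $\E_t|e^{z\T T_0}|^2\le2$, we obtain $\E_t|L_z|^2\le8$. \qed

\medskip
\emph{Corollary~\ref{co:reg}.} Here $\pi(t)=\E_t(ZY)$, which has norm at most one, and $g(X,t)=Z\{Y-Z\T\pi(t)\}$. Assumption~\ref{B} follows because $Z$ is sub-Gaussian.

Under $t$, the latent likelihood ratio is $L_z=\exp\{\varepsilon Z\T z-(Z\T z)^2/2\}$. Integrating out $\varepsilon$ gives $\E_t|L_z|^2=\E\exp(|Z\T z|^2)$, which is at most $2$ if $\|z\|\le1/(2\kappa)$. So Proposition~\ref{pr:latent} gives Assumption~\ref{C}.

Let $Q(x)=\E\,q(x+\varepsilon)$. Then $Q'$ is positive and continuous, and $Q'$ and $Q''$ are bounded. We have $m_t(z)=\pi(t+z)-\pi(t)$ and $J_t=\E\{Q'(Z\T t)ZZ\T\}$. By the fourth moment bound, there is $x_0$, depending only on $\kappa$, with $\E\{(u\T Z)^21(|Z\T t|\le x_0)\}\ge1/2$. Hence $u\T J_tu\ge c_0>0$ for all $t$ and unit $u$. Integrating along the segment from $t$ to $\theta$ gives $\|m_t(\theta-t)\|\ge c_0\|\theta-t\|$.

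Differentiating $L_z$ at zero gives $u\T J_tu=\E_t[\{u\T g(X,t)\}\,\varepsilon Z\T u]\le(u\T\Omega_tu)^{1/2}$. Thus $\lambda_{\min}(\Omega_t)\ge c_0^2$, and Assumption~\ref{D} holds. Finally, $\pi(t)$ and $J_t$ are Lipschitz in $t$ because $Q'$ and $Q''$ are bounded, which gives Assumption~\ref{E}. \qed

\begin{thebibliography}{99}

\bibitem[Bargmann(1961)]{B61} Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. \emph{Communications on Pure and Applied Mathematics}, 14:187--214.

\bibitem[Blanchet et al.(2015)]{BCG15} Blanchet, J., Chen, N., and Glynn, P. W. (2015). Unbiased Monte Carlo computation of smooth functions of expectations via Taylor expansions. \emph{Proceedings of the Winter Simulation Conference}, 360--367.

\bibitem[Chang and Kuchibhotla(2026)]{CK26} Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

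\bibitem[Chen et al.(2024)]{CLM24} Chen, X., Liu, L., and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv preprint.

\bibitem[de Jong(1990)]{dJ90} de Jong, P. (1990). A central limit theorem for generalized multilinear forms. \emph{Journal of Multivariate Analysis}, 34:275--289.

\bibitem[DeVore and Lorentz(1993)]{DL93} DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.

\bibitem[Gallant and Tauchen(1996)]{GT96} Gallant, A. R. and Tauchen, G. (1996). Which moments to match? \emph{Econometric Theory}, 12:657--681.

\bibitem[Gouri\'eroux et al.(1993)]{GMR93} Gouri\'eroux, C., Monfort, A., and Renault, E. (1993). Indirect inference. \emph{Journal of Applied Econometrics}, 8:S85--S118.

\bibitem[Grinberg and Sevast'yanov(1980)]{GS80} Grinberg, V. S. and Sevast'yanov, S. V. (1980). Value of the Steinitz constant. \emph{Functional Analysis and Its Applications}, 14:125--126.

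\bibitem[Guerrier et al.(2019)]{G19} Guerrier, S., Dupuis-Lozeron, E., Ma, Y., and Victoria-Feser, M.-P. (2019). Simulation-based bias correction methods for complex models. \emph{Journal of the American Statistical Association}, 114:146--157.

\bibitem[Hall and Heyde(1980)]{HH80} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Ibragimov et al.(1986)]{INK86} Ibragimov, I. A., Nemirovskii, A. S., and Khas'minskii, R. Z. (1986). Some problems on nonparametric estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications}, 31:391--406.

\bibitem[Ingster and Suslina(2003)]{IS03} Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Jiao and Han(2020)]{JH20} Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. \emph{IEEE Transactions on Information Theory}, 66:4392--4418.

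\bibitem[Koltchinskii(2022)]{K22} Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. \emph{The Annals of Statistics}, 50:2386--2415.

\bibitem[Koltchinskii and Li(2023)]{KL23} Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

\bibitem[Kuk(1995)]{Kuk95} Kuk, A. Y. C. (1995). Asymptotically unbiased estimation in generalized linear models with random effects. \emph{Journal of the Royal Statistical Society, Series B}, 57:395--407.

\bibitem[Lin et al.(2024)]{Lin24} Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

\bibitem[Madhavacheril et al.(2015)]{M15} Madhavacheril, M. S., McDonald, P., Sehgal, N., and Slosar, A. (2015). Building unbiased estimators from non-Gaussian likelihoods with application to shear estimation. arXiv:1407.1906.

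\bibitem[O'Donnell(2014)]{OD14} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Robins et al.(2008)]{R08} Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2:335--421.

\bibitem[Rudin(1980)]{Ru80} Rudin, W. (1980). \emph{Function Theory in the Unit Ball of $\C^n$}. Springer.

\bibitem[Sur and Cand\`es(2019)]{SC19} Sur, P. and Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proceedings of the National Academy of Sciences}, 116:14516--14525.

\bibitem[Zhang et al.(2022)]{Z22} Zhang, Y., Ma, Y., Orso, S., Karemera, M., Victoria-Feser, M.-P., and Guerrier, S. (2022). Just identified indirect inference estimator: accurate inference through bias correction. arXiv:2204.07907.

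\bibitem[Zhang et al.(2026)]{Z26} Zhang, Y., Ma, Y., Cai, T., He, X., and Guerrier, S. (2026). Calibrated estimation and inference for semiparametric regression models. arXiv:2605.08656.

\bibitem[Zhou et al.(2021)]{ZLZ21} Zhou, F., Li, P., and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv preprint.

\end{thebibliography}
\end{document}
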